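# Penalty Optimization Cannot Discount a Noisy Domain: The Minimax Rate of Lipschitz Regularized IRM in One-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2022) propose to suppress low-quality data by tuning the sample-wise and domain-wise penalties of Lipschitz regularized invariant risk minimization. We determine how far such tuning can go in one-dimensional Gaussian regression, with a fixed number of independently sampled domains whose sizes are of order $N$. Every sample and every domain may have its own data-dependent penalty. Suppose that the largest noise level, $\sigma\in[N^{-1/2},1]$, occurs in one domain on one fixed interval. Under mild conditions on the input densities, the minimax risk over all tuning rules is of order $(\sigma^2/N)^{2s/(2s+1)}$ for functions with $s$ bounded derivatives. This remains true when noiseless domains cover the whole input space. The lower bound holds with high probability for all penalties and all local minimizers at once, so it also applies to a tuner who knows the true function. A data-driven rule attains it.

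## 1 Introduction

Training domains in Out-of-Distribution (OoD) generalization often differ in quality. Yu et al. (2022) address this with the Lipschitz regularized invariant risk minimization (LipIRM) loss. It leaves the data-fitting term alone and offers two controls: an IRM coefficient $\eta_e$ for each domain, and a weight $\rho(x)$ on the squared derivative of the predictor. Their algorithm, Regularization Penalty Optimization (RPO), sets both from estimated densities and noise levels. It rests on a risk formula for one-dimensional regression, which is of order $N^{-4/5}$ at their choice of penalties.

We ask whether any way of setting these controls can remove the influence of a noisy domain. A bias–variance formula for fixed penalties cannot settle this, because RPO and validation-based methods choose their penalties after seeing the labels. There are also reasons to expect a positive answer. There can be as many controls as samples, and the IRM term has multipliers of either sign that can cancel a domain's labels exactly.

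For independently sampled domains the answer is negative. Whatever $\rho$ is, the cumulative residual of a fit must have the same sign as its slope. Label noise prevents this on a fixed fraction of the oscillations of a suitable target. If the IRM term cancels the label noise, it brings in the sampling noise of the inputs, which is at least as harmful.

Our contributions are the following. The first three concern one-dimensional Gaussian regression with a fixed number of independently sampled domains of comparable size, under the assumptions of Section 3. (i) We prove that one noisy group forces an error of order at least $(\sigma^2/N)^{2s/(2s+1)}$, simultaneously for all sample-wise and domain-wise penalties. (ii) We give a tuning rule that attains this order for every integer $s\ge1$. With three bounded derivatives, the exponent $4/5$ can therefore be raised to $6/7$ and no further. (iii) We show that deleting the noisy domain can beat every tuning rule by a power of $N$. (iv) We show that independent sampling is needed: if a noisy and a noiseless domain share a grid of inputs, tuning can remove the noise with probability $1/2$.

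## 2 Preliminaries

**Training domains.** There are $E$ domains. Domain $e$ has $N_e$ inputs drawn from a density $r_e$ on $[0,1]$, with labels
$$y_i=f_*(x_i)+\epsilon_i,\qquad \epsilon_i=\sigma_e(x_i)\xi_i,\qquad \xi_i\sim\mathcal N(0,1).$$
All inputs and all $\xi_i$ are independent. We write $i\in e$ if sample $i$ belongs to domain $e$, and order the pooled inputs as $x_1<\dots<x_n$.

**IRM.** Let $R^e(f)=a_e\sum_{i\in e}(f(x_i)-y_i)^2$, where $a_e$ is a fixed normalization. The penalty of Arjovsky et al. (2019) is $|\nabla_{w|w=1}R^e(wf)|^2=4g_e(f)^2$, where
$$g_e(f)=a_e\sum_{i\in e}f(x_i)\,(f(x_i)-y_i).$$

**Lipschitz regularization.** A *weight* is a positive, bounded, measurable function $\rho$ on $[0,1]$. For $\lambda>0$ and $\eta_e\ge0$, the LipIRM loss of Yu et al. (2022, Eq. 1) is
$$L(f)=\sum_e R^e(f)+\sum_e4\eta_e\,g_e(f)^2+\lambda\int_0^1\rho\,(f')^2 .\tag{1}$$
It is generally nonconvex. We consider its local minimizers in the Sobolev space $H^1[0,1]$.

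## 3 Our Method

| Symbol | Description |
|---|---|
| $N$ | Common order of the domain sizes |
| $\sigma$ | Upper bound on the noise levels |
| $s$ | Number of bounded derivatives of $f_*$ |
| $h$ | The length scale $(\sigma^2/N)^{1/(2s+1)}$ |
| $a_i$ | The normalization $a_e$ of the domain containing sample $i$ |
| $\Vert z\Vert_a^2$ | The in-sample squared norm $\sum_i a_i z(x_i)^2$ |
| $\mathcal R(\hat f)$ | The risk $\mathbb E\int_0^1(\hat f-f_*)^2$, averaged over inputs and noise |

*Table 1: Notation.*

Fix an integer $s\ge1$ and a constant $\kappa\ge1$, which may be arbitrarily large. Let $\mathcal F_s$ be the set of $f\in C^s[0,1]$ with $\|f^{(j)}\|_\infty\le3$ for $0\le j\le s$. We use three assumptions.

**(A1) Comparable domains.** The number $E$ and the densities are fixed, with $r_e\le\kappa$ and $\sum_e r_e\ge1/\kappa$. Also $N\le N_e\le\kappa N$ and $1/(\kappa N)\le a_e\le1/N$.

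**(A2) Noise ceiling.** We have $\sigma_e(x)\le\sigma$ for all $e$ and $x$, where $N^{-1/2}\le\sigma\le1$.

**(A3) One bad group.** On a fixed interval $G$ of positive length, all $r_e$ are continuous, $r_1>0$, and $\sigma_1\ge\sigma/\kappa$.

Assumption (A1) covers both per-domain averages ($a_e=1/N_e$) and pooled sums ($a_e=1/N$). Positive constants $c,C$, and the meaning of "large $N$", depend only on $s,\kappa,E,G$ and the densities. They do not depend on the noise levels, which may vary with $N$.

Cut $[0,1]$ at the inputs and at the midpoints of adjacent inputs, and call the resulting open intervals *half-gaps*. A weight is *regular* if $\sup\rho\le\kappa\inf\rho$ on each half-gap, with at most $\kappa$ exceptions. Values on different half-gaps are unrestricted. Regular weights thus allow one free positive coefficient per sample. They also include group-wise weights, such as those of RPO, with up to $\kappa$ arbitrary group boundaries.

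### 3.1 A Lower Bound for All LipIRM Penalties

**Theorem 1.** *Assume (A1)–(A3), and let*
$$f_*(x)=2-(h/2\pi)^s\cos(2\pi x/h),$$
*which belongs to $\mathcal F_s$. For large $N$, with probability at least $1-e^{-c/h}$, the following hold simultaneously for all $\lambda>0$, all $\eta_e\ge0$, all weights $\rho$, and all local minimizers $f$ of (1):*

*(a) $\ \|f-f_*\|_a^2\ge c\,(\sigma^2/N)^{2s/(2s+1)}$;*

*(b) if $\rho$ is regular, then $\int_0^1(f-f_*)^2\ge c\,(\sigma^2/N)^{2s/(2s+1)}$.*

The penalties may depend on the labels, on validation data, or on $f_*$ itself. The other domains may be noiseless. The obstruction lies in the set of fits that the loss can produce.

The proof starts from the derivative of the first two terms of (1) with respect to $f(x_i)$. Put $\delta_i=f(x_i)-f_*(x_i)$ and $\nu_e=4\eta_eg_e(f)$. For $i\in e$, half of this derivative is
$$F_i=a_e\big[(1+2\nu_e)\delta_i-\epsilon_i+\nu_e\,(f_*(x_i)-\epsilon_i)\big].\tag{2}$$
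A peak of $f$ requires a nonpositive sum of the $F_i$ across it, and a trough requires a nonnegative sum. The value $\nu_e=-1$ removes $\epsilon_i$ from (2). It leaves the terms $f_*(x_i)$, whose local sums fluctuate with the number of inputs. We show that for every sign pattern of $(\nu_e)$, there are many places where all these fluctuations have the wrong sign. Only the errors $\delta_i$ can offset them. Appendix A gives the proof.

### 3.2 Rate-Optimal LipIRM Regularization

The same sign condition tells us how to steer the fit toward a target. Write $\Delta z_i=z_{i+1}-z_i$. A *shape cone* is a set
$$\mathcal K=\{z\in\mathbb R^n:\Delta z_i\in K_i\text{ for all }i<n\},$$
where each $K_i$ is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. Let $\Pi$ be the projection onto $\mathcal K$ in the norm $\|\cdot\|_a$.

**Proposition 1.** *Let $p\in\mathcal K$ and $t>0$. Define*
$$v=\Pi\big(p-\Pi(p-y)\big),\qquad u_i=\sum_{j\le i}a_j(v_j-y_j),$$
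$$\rho=(x_{i+1}-x_i)\,\frac{|u_i|+t}{|\Delta v_i|+t}\ \text{ on }[x_i,x_{i+1}),\qquad \rho=1\ \text{ elsewhere}.\tag{3}$$
*Then $\|v-p\|_a\le\|\Pi(p-y)\|_a$. With $\lambda=1$ and all $\eta_e=0$, the minimizer $\hat f$ of (1) satisfies*
$$\|\hat f-v\|_a^2\le t\sum_{i<n}(|u_i|+|\Delta v_i|).$$

Algorithm 1 applies this to a staircase approximation of a pilot estimate. The step lengths adapt to the critical points of the pilot, which avoids a logarithmic loss.

> **Algorithm 1: Penalties from a pilot estimate**
>
> **Require:** the data, $s$ and $\sigma$. Let $h_0$ be the power of two in $(h/2,h]$.
>
> 1. Fit $\bar f$ by least squares in $\|\cdot\|_a$, using polynomials of degree at most $s-1$ on the dyadic intervals of length $h_0$.
> 2. Choose $\tilde f\in\mathcal F_s$ that minimizes $\|\tilde f-\bar f\|_a$ to within $h^s$.
> 3. Starting from $[0,1]$, bisect an interval $I$ whenever $|I|>h_0$ and $\tilde f'$ has at least $s$ zeros in $I$. Call the final intervals *leaves*.
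> 4. Cut each leaf $I$ into $m_I=(|I|/h_0)^s$ equal *blocks*. On each block, let $p$ be the value of $\tilde f$ at the block's midpoint.
> 5. Divide the blocks of each leaf into at most $s$ consecutive *runs* on which $p$ is monotone. Let $\mathcal K$ consist of the vectors that are constant on blocks and monotone on each run in the same direction as $p$.
> 6. Set $\rho$ by (3), with $t=h^{2s}\min_i a_i\big/\big(1+\sum_{i<n}(|u_i|+|\Delta v_i|)\big)$.
> 7. Return the minimizer of (1) with $\lambda=1$ and all $\eta_e=0$.

Step 5 is possible because each leaf either has one block or contains fewer than $s$ zeros of $\tilde f'$. For measurability, $\tilde f$ can be taken from a fixed countable subset of $\mathcal F_s$ that is dense in the uniform norm.

**Theorem 2.** *Assume (A1) and (A2). The weight in Algorithm 1 is regular, and for large $N$ the output satisfies*
$$\sup_{f_*\in\mathcal F_s}\mathcal R(\hat f)\le C\,(\sigma^2/N)^{2s/(2s+1)}.$$

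Both results are proved in Appendix B. Call a measurable procedure a *tuning rule* if it uses the data to choose $\lambda$, $(\eta_e)$, a regular $\rho$, and a local minimizer $\hat f$ of (1). Theorems 1(b) and 2 give the following.

**Corollary 1.** *Under (A1)–(A3), for large $N$,*
$$c\Big(\frac{\sigma^2}{N}\Big)^{\frac{2s}{2s+1}}\le\inf_{\text{tuning rules}}\ \sup_{f_*\in\mathcal F_s}\mathcal R(\hat f)\le C\Big(\frac{\sigma^2}{N}\Big)^{\frac{2s}{2s+1}}.$$

Up to constants, one bad group is therefore as costly as having noise level $\sigma$ on every sample of every domain.

**Extension to other penalties.** The proof of Theorem 1(a) uses only one property of the roughness penalty: it does not increase when $|f'|$ decreases pointwise. Part (a) thus also holds for local minimizers of finite loss under weighted total variation, or under a penalty on the Lipschitz constant itself. The proof also allows arbitrary real $\nu_e$. So the IRM term may be replaced by any differentiable function of $(g_1,\dots,g_E)$.

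**Discussion of scope.** The hard function depends on $N$, as is usual for minimax bounds. For irregular weights we bound only the in-sample error. We do not treat several input dimensions, classification, spurious features, or domains of very different sizes. In particular, the results do not contradict the neural network experiments of Yu et al. Algorithm 1 establishes sharpness, and we make no claim about its practical performance.

## 4 Examples

### 4.1 Deleting a Bad Domain

Take two domains, each with $N$ uniform inputs, and constant noise levels $\sigma$ and $\tau$, where $N^{-1/2}\le\tau\le\sigma\le1$. Corollary 1 applies to the pair, and Theorem 2 applies to the second domain alone. Every tuning rule that keeps both domains in the loss therefore has worst-case risk at least
$$c\,(\sigma/\tau)^{4s/(2s+1)}$$
times that of Algorithm 1 run on the second domain. Table 2 shows the extreme case.

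| Smoothness | Best tuning, both domains | Algorithm 1, bad domain deleted |
|---|---|---|
| $s=1$ | $\Theta(N^{-2/3})$ | $O(N^{-4/3})$ |
| $s=2$ | $\Theta(N^{-4/5})$ | $O(N^{-8/5})$ |
| $s=3$ | $\Theta(N^{-6/7})$ | $O(N^{-12/7})$ |

*Table 2: Worst-case risk over $\mathcal F_s$ for fixed $\sigma$ and $\tau=N^{-1/2}$.*

### 4.2 Domains with Shared Inputs

Theorem 1 fails when the domains label the same inputs, because the input fluctuations can then cancel between domains.

**Proposition 2.** *Let two domains share the inputs $(i-1)/(N-1)$, $1\le i\le N$, with $a_1=a_2=1/N$. Let domain 1 have independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, and let domain 2 be noiseless. Suppose $f_*\in\mathcal F_2$ and $f_*\ge1$. On an event of probability $1/2$, there are $\lambda,\eta_1,\eta_2>0$ such that (1) with $\rho\equiv1$ has a unique global minimizer $\hat f$, and $\int_0^1(\hat f-f_*)^2\le CN^{-4}$.*

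For $s\ge2$ this covers the function in Theorem 1. The proof, in Appendix C, arranges that $\nu_1=-1$.

## 5 Related Work

The closest work is Yu et al. (2022). It builds on the spatially adaptive splines of Wang, Du and Shen (2013) and is related to the heteroskedastic regularization of Cao et al. (2021). These papers derive a risk expansion for a fixed smooth weight and then optimize an approximation of it. Our proofs do not use those expansions. Data-driven spline weights are also studied by Davies and Meise (2008). We know of no earlier lower bound of this kind that holds simultaneously over label-dependent weights and IRM coefficients.

Describing penalized fits by cumulative residuals is classical (Mammen and van de Geer 1997; Davies and Kovac 2001). Lemma 1 below is a weight-free version of such conditions; compare Dümbgen and Kovac (2009, Lemmas 2.1 and 2.2) and Wang, Du and Shen (2013, Theorem 1). Hintermüller, Papafitsoros and Rautenberg (2017) show, for total variation and affine data, that weighting the penalty and weighting the data term give different solution sets. Section 4.1 is a statistical separation in the same spirit. Appendix B uses the cone decomposition of Moreau (1962) and a crude form of the logarithmic noise bounds for isotonic regression (Zhang 2002). The exponent $2s/(2s+1)$ is the classical one (Stone 1982). What Corollary 1 identifies is the noise level that accompanies it under penalty tuning.

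Rosenfeld, Ravikumar and Risteski (2021) and Kamath et al. (2021) show that IRM can select the wrong predictor. In our model all domains share one regression function, and the limitation concerns efficiency. Qiao and Low (2024) argue that invariance penalties give some robustness to label noise during classifier training. Our bound concerns the minimizers of a regression loss.

## 6 Conclusion

In one-dimensional regression with independently sampled domains of comparable size, data-dependent LipIRM penalties can exploit any given integer order of smoothness. The minimax rate of sample-wise and domain-wise tuning is nevertheless set by the noisiest group. Within this setting, a better rate is available by changing the data-fitting term, for instance by deleting the noisy domain when a much cleaner one covers the input space.

## References

- Arjovsky, M.; Bottou, L.; Gulrajani, I.; and Lopez-Paz, D. 2019. Invariant risk minimization. arXiv:1907.02893.
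- Cao, K.; Chen, Y.; Lu, J.; Arechiga, N.; Gaidon, A.; and Ma, T. 2021. Heteroskedastic and imbalanced deep learning with adaptive regularization. *ICLR*. arXiv:2006.15766.
- Davies, P. L.; and Kovac, A. 2001. Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- Davies, P. L.; and Meise, M. 2008. Approximating data with weighted smoothing splines. arXiv:0712.1692.
- Dümbgen, L.; and Kovac, A. 2009. Extensions of smoothing via taut strings. *Electron. J. Stat.* 3: 41–75.
- Hintermüller, M.; Papafitsoros, K.; and Rautenberg, C. N. 2017. Analytical aspects of spatially adapted total variation regularisation. arXiv:1609.01074.
- Kamath, P.; Tangella, A.; Sutherland, D. J.; and Srebro, N. 2021. Does invariant risk minimization capture invariance? *AISTATS*. arXiv:2101.01134.
- Last, G.; and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- Mammen, E.; and van de Geer, S. 1997. Locally adaptive regression splines. *Ann. Statist.* 25.
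- Moreau, J.-J. 1962. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* 255.
- Qiao, R.; and Low, B. K. H. 2024. Understanding domain generalization: A noise robustness perspective. arXiv:2401.14846.
- Rosenfeld, E.; Ravikumar, P.; and Risteski, A. 2021. The risks of invariant risk minimization. *ICLR*. arXiv:2010.05761.
- Stone, C. J. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Wang, X.; Du, P.; and Shen, J. 2013. Smoothing splines with varying smoothing parameter. *Biometrika* 100: 955–970.
- Yu, R.; Zhu, H.; Li, K.; Hong, L.; Zhang, R.; Ye, N.; Huang, S.-L.; and He, X. 2022. Regularization penalty optimization for addressing data quality variance in OoD algorithms. *AAAI*. arXiv:2206.05749.
- Zhang, C.-H. 2002. Risk bounds in isotonic regression. *Ann. Statist.* 30.

## Appendix A: Proof of Theorem 1

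### A.1 Setup

Put $k=Nh$ and $A=(h/2\pi)^s$. By (A2) and the definition of $h$,
$$h\le N^{-1/(2s+1)},\qquad k\ge N^{1/3},\qquad \sigma\sqrt k=kh^s.\tag{4}$$
We have $1\le f_*\le3$ and $\|f_*^{(j)}\|_\infty\le(h/2\pi)^{s-j}\le1$ for $1\le j\le s$. Hence $f_*\in\mathcal F_s$.

Shrinking $G$ once for each domain, we may assume that $G$ is closed and that each $r_e$ is either identically zero or strictly positive on it. Domains of the first kind have no samples in $G$, and we omit them from all sums and maxima over $e$. After enlarging $\kappa$, the others satisfy $r_e\ge1/\kappa$ on $G$.

There is a constant $\ell>0$ such that every linear combination of the $r_e$ is nonnegative throughout, or nonpositive throughout, some subinterval of $G$ of length $\ell$. Indeed, their span in $C(G)$ is finite-dimensional, so its unit sphere is equicontinuous. Each nonzero combination therefore keeps its sign within a fixed distance of a point where its modulus is largest.

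A *cell* is an interval $[3jh,3(j+1)h)\subset G$ with $j$ an integer. It consists of a left, a middle and a right *zone*, each of length $h$. An interval *spans* the cell if its left endpoint lies in the left zone and its right endpoint lies in the right zone.

### A.2 A Condition That Does Not Involve the Weight

**Lemma 1.** *Let $f$ be a local minimizer of (1) that is monotone on neither outer zone of a cell. For each $\zeta\in\{-1,1\}$, some spanning interval $I$ satisfies $\zeta\sum_{x_i\in I}F_i\le0$.*

*Proof.* Let $S$ be the part of the left zone where $\zeta f'>0$, and $T$ the part of the right zone where $\zeta f'<0$. Both have positive measure, because $f$ is absolutely continuous. Define
$$\alpha=\frac{|f'|\mathbf 1_S}{\int_S|f'|},\qquad \beta=\frac{|f'|\mathbf 1_T}{\int_T|f'|},\qquad \psi(x)=\int_0^x(\alpha-\beta).$$
Then $\psi\in H^1$. The derivative of $f-t\zeta\psi$ equals $(1-t/\int_S|f'|)f'$ on $S$, equals $(1-t/\int_T|f'|)f'$ on $T$, and equals $f'$ elsewhere. So the roughness penalty does not increase for small $t>0$.

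By local minimality, the first two terms of (1) have a nonnegative derivative in this direction. That is, $\zeta\sum_iF_i\psi(x_i)\le0$.

Let $U$ and $U'$ have densities $\alpha$ and $\beta$. Then $\psi(x)=\mathbb P(U<x\le U')$. Thus $\zeta\sum_{x_i\in(U,U']}F_i$ has nonpositive mean, and some realization of $(U,U']$ proves the claim. ∎

### A.3 Cells in Which All Fluctuations Agree

For an interval $I$, define
$$W_e(I)=\sum_{i\in e,\ x_i\in I}\epsilon_i,\qquad B_e(I)=\sum_{i\in e,\ x_i\in I}f_*(x_i)-N_e\int_I r_ef_* .$$
For an input $x_i$ in a cell, let $V_i$ be the interval that extends from $x_i$ halfway to its neighbor on each side. Here the endpoints of the cell also count as neighbors. The $V_i$ lie in the cell and have disjoint interiors. Let $\Gamma=\sum_i|V_i|^{-1}$, summed over the inputs in the cell.

For signs $\zeta$ and $\omega=(\omega_e)$, say that a cell has *type* $(\zeta,\omega)$ if the following hold.

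- **(T1)** $-\zeta\sum_ea_eW_e(I)\ge\sigma\sqrt k/N$ for every spanning $I$.
- **(T2)** $\omega_e(B_e(I)-W_e(I))\ge\sqrt k$ for every $e$ and every spanning $I$.
- **(T3)** Each of the six equal parts of each zone contains at least $k/(12\kappa)$ inputs.
- **(T4)** $\Gamma\le C_0Nk$.

**Lemma 2.** *There are constants $C_0,c$ such that the following holds for large $N$, with probability at least $1-e^{-c/h}$. Every subinterval of $G$ of length $\ell$ contains at least $c/h$ cells of each type.*

*Proof.* First replace the inputs of domain $e$ by a Poisson process of intensity $N_er_e$, keeping the numbers $a_e,N_e$ in all definitions. On $G$ this intensity lies in $[N/\kappa,\kappa^2N]$. Disjoint zones are now independent. We show that a given cell has a given type with probability at least a constant $p_0>0$.

*Outer zones.* Let $M$ be the middle zone. Moving outward from either end of $M$, the partial sums defining $W_e$ and $B_e$ are centered and have independent increments. Their variances over one zone are at most $\kappa^2\sigma^2k$ and $9\kappa^2k$. By Kolmogorov's maximal inequality, there is $C_1$ such that, with probability at least $1/2$,
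$$|W_e(I\setminus M)|\le C_1\sigma\sqrt k,\qquad |B_e(I\setminus M)|\le C_1\sqrt k\tag{5}$$
for all $e$ and all spanning $I$.

*Middle zone.* Set $C_2=\kappa E(C_1+1)$ and $C_3=2C_1+C_2+2$. The variables $B_e(M)$ are independent centered compound Poisson sums, with jumps at most $3$ and variances at least $k/\kappa$. Since $k\to\infty$, the central limit theorem shows that
$$\omega_eB_e(M)\ge C_3\sqrt k\quad\text{for all }e\tag{6}$$
has probability bounded away from zero. This remains true if we also require each domain to have between $k/(2\kappa)$ and $2\kappa^2k$ inputs in $M$, since that event has probability tending to one.

Given such inputs, the $W_e(M)$ are independent centered Gaussians with variances at most $2\kappa^2\sigma^2k$. By (A3), the variance of $W_1(M)$ is at least $\sigma^2k/(2\kappa^3)$. With conditional probability bounded away from zero, therefore,
$$C_2\le\frac{-\zeta W_1(M)}{\sigma\sqrt k}\le C_2+1,\qquad |W_e(M)|\le\sigma\sqrt k\quad(e\ne1).\tag{7}$$

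By independence of the zones, (5)–(7) hold together with probability at least some constant $2p_0>0$. They imply
$$-\zeta\sum_ea_eW_e(I)\ge\frac{\sigma\sqrt k}{N}\Big(\frac{C_2}{\kappa}-(E-1)-EC_1\Big)=\frac{\sigma\sqrt k}{N}.$$
Since $\sigma\le1$, they also imply
$$\omega_e(B_e(I)-W_e(I))\ge\big(C_3-C_1-(C_2+1)-C_1\big)\sqrt k=\sqrt k .$$
These are (T1) and (T2).

*Spacings.* Condition (T3) has probability tending to one. For (T4), the pooled intensity is at most $\Lambda=E\kappa^2N$. We use the Mecke formula (Last and Penrose 2017, Theorem 4.1). It states that the expected sum of a nonnegative functional over the points of a Poisson process equals the integral, against the intensity, of its expectation with one point inserted.

Insert a point at distance $x$ from the left end of the cell. Its distances $Y_-,Y_+$ to its two neighbors are independent, and its interval $V$ has length $(Y_-+Y_+)/2\ge\sqrt{Y_-Y_+}$. Comparison with an exponential variable of rate $\Lambda$ gives $\mathbb EY_-^{-1/2}\le x^{-1/2}+\sqrt{\pi\Lambda}$, and similarly on the right. Hence
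$$\mathbb E\Gamma\le\Lambda\int_0^{3h}\big(x^{-1/2}+\sqrt{\pi\Lambda}\big)\big((3h-x)^{-1/2}+\sqrt{\pi\Lambda}\big)\,dx\le CNk .$$
By Markov's inequality, (T4) fails with probability at most $p_0/2$ if $C_0$ is large. Each type thus has probability at least $p_0$ for large $N$.

*Many cells.* Every subinterval of $G$ of length $\ell$ contains $J=\lfloor\ell/(3h)\rfloor-2$ consecutive cells. Apply Chernoff's inequality and a union bound. The probability that some $J$ consecutive cells include fewer than $p_0J/2$ cells of some type is at most $2^{E+1}h^{-1}e^{-p_0J/8}$.

To recover the original model, condition on each domain having exactly $N_e$ points. By Stirling's formula, this event has probability at least $(3\sqrt{\kappa N})^{-E}$. Since $1/h\ge N^{1/(2s+1)}$, the resulting polynomial factor is absorbed in $e^{-c/h}$. ∎

### A.4 Completion of the Proof

Work on the event of Lemma 2, which does not involve the penalties. Take any penalties and any local minimizer $f$. With $\nu_e$ as in (2), put
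$$\bar\nu=\max_e|\nu_e|,\qquad d=\sum_ea_eN_e\nu_er_e .$$
Choose a sign $\zeta$ and a subinterval of $G$ of length $\ell$ on which $\zeta d\ge0$. Choose signs $\omega_e$ with $\zeta\nu_e=\omega_e|\nu_e|$. The subinterval contains at least $c/h$ cells of type $(\zeta,\omega)$.

For part (b), discard the cells containing an input adjacent to an exceptional half-gap. There are at most $\kappa$ of them. It suffices to show that each remaining cell $\Omega$ of this type contributes at least $ch^{2s+1}$ to the relevant squared error.

**Case 1: $f$ is monotone on an outer zone.** We have $f_*\le2-A/2$ on the first and last sixths of that zone, and $f_*\ge2+A/2$ on its middle third.

Suppose $f$ is nonincreasing, and consider its value one quarter of the way through the zone. If that value is at least $2$, then $f\ge2$ on the first sixth. Otherwise $f<2$ on the middle third. The nondecreasing case is symmetric.

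So $|f-f_*|\ge A/2$ on one of the six parts of the zone. This contributes at least $A^2h/24$ to the integrated error. By (T3), it contributes at least $A^2h/(48\kappa^2)$ to the in-sample error.

**Case 2: $f$ is monotone on neither outer zone.** Take $I$ from Lemma 1. Summing (2) gives
$$\sum_{x_i\in I}F_i=\sum_ea_e(1+2\nu_e)\!\!\sum_{i\in e,\,x_i\in I}\!\!\delta_i-\sum_ea_eW_e(I)+\sum_ea_e\nu_e\big(B_e(I)-W_e(I)\big)+\int_Id\,f_* .$$
Multiply by $\zeta$, and use (T1), (T2) and $\zeta d f_*\ge0$. This yields
$$0\ge-\frac{1+2\bar\nu}{N}\sum_{x_i\in\Omega}|\delta_i|+\frac{\sqrt k}{N}\Big(\sigma+\frac{\bar\nu}{\kappa}\Big).$$
By $\sigma\le1$ and (4), whatever the size of $\bar\nu$,
$$\sum_{x_i\in\Omega}|\delta_i|\ \ge\ \sqrt k\,\frac{\sigma+\bar\nu/\kappa}{1+2\bar\nu}\ \ge\ \frac{\sigma\sqrt k}{2\kappa}=\frac{kh^s}{2\kappa}.\tag{8}$$

If $\Omega$ contains $m$ inputs, then Cauchy–Schwarz and (T4) give $m^2\le\Gamma\sum_i|V_i|\le3C_0k^2$. Hence
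$$\sum_{x_i\in\Omega}a_i\delta_i^2\ge\frac1{\kappa Nm}\Big(\frac{kh^s}{2\kappa}\Big)^2\ge ch^{2s+1}.$$
This completes part (a).

For part (b), let $V$ be either of the two pieces into which $x_i$ divides $V_i$. Its interior lies in a half-gap on which $\sup\rho\le\kappa\inf\rho$. Perturbations supported there change only the roughness penalty, so $\rho f'$ is almost everywhere constant on $V$.

Thus $f(x)-f_*(x_i)=\delta_i+b\,\theta(x)$ on $V$ for some $b\in\mathbb R$, where $\theta(x)=|\int_{x_i}^x\rho^{-1}|$. The variable $\theta$ ranges over an interval $[0,\Theta]$ with $\Theta\ge|V|/\sup\rho$. For every $b$ we have $\int_0^\Theta(\delta_i+b\theta)^2d\theta\ge\Theta\delta_i^2/4$. Changing variables and adding the two pieces gives
$$\int_{V_i}\big(f-f_*(x_i)\big)^2\ge\frac{|V_i|\,\delta_i^2}{4\kappa}.$$
By the triangle inequality,
$$|\delta_i|\le2\sqrt\kappa\,\Big(|V_i|^{-1/2}\|f-f_*\|_{L^2(V_i)}+\|f_*'\|_\infty|V_i|\Big).$$
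Sum over $\Omega$, and use (8), Cauchy–Schwarz and $\|f_*'\|_\infty\le h^{s-1}$. We obtain
$$\frac{kh^s}{2\kappa}\le2\sqrt\kappa\,\Big(\Gamma^{1/2}\|f-f_*\|_{L^2(\Omega)}+3h^s\Big).$$
Since $k\to\infty$, condition (T4) gives $\|f-f_*\|_{L^2(\Omega)}^2\ge ck^2h^{2s}/(Nk)=ch^{2s+1}$. This completes part (b). ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

Projection is nonexpansive and $\Pi p=p$, which gives the first claim.

For $w\in\mathbb R^n$, put $U_i(w)=\sum_{j\le i}a_jw_j$. Summation by parts gives
$$\langle w,z\rangle_a=U_n(w)z_n-\sum_{i<n}U_i(w)\Delta z_i .\tag{9}$$
So $w$ lies in the polar cone $\mathcal K^\circ$ exactly when $U_n(w)=0$ and $U_i(w)b\ge0$ for all $b\in K_i$ and $i<n$.

Moreau's decomposition states that, for every $z$, the vector $z-\Pi z$ lies in $\mathcal K^\circ$ and is orthogonal to $\Pi z$. Hence $w=p-y-\Pi(p-y)$ lies in $\mathcal K^\circ$, and $v=\Pi(y+w)$. Likewise $w'=y+w-v$ lies in $\mathcal K^\circ$ and is orthogonal to $v$.

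By (9), the nonnegative numbers $U_i(w')\Delta v_i$ sum to zero, so each vanishes. Since $v-y=w-w'$, we conclude that
$$u_n=0,\qquad u_i\Delta v_i=U_i(w)\Delta v_i\ge0 .\tag{10}$$

The minimizer $\hat f$ is linear between inputs and constant outside $[x_1,x_n]$. Its values $z_i=\hat f(x_i)$ minimize
$$\Phi(z)=\|z-y\|_a^2+\sum_{i<n}q_i(\Delta z_i)^2,\qquad q_i=\frac{|u_i|+t}{|\Delta v_i|+t}.$$
Use (9) and complete the square in each $\Delta z_i-\Delta v_i$. This gives
$$0\ge\Phi(z)-\Phi(v)\ge\|z-v\|_a^2-\sum_{i<n}\frac{(u_i-q_i\Delta v_i)^2}{q_i}.$$
By (10), the $i$th summand equals
$$\frac{t^2\,(|u_i|-|\Delta v_i|)^2}{(|u_i|+t)(|\Delta v_i|+t)}\le t\max(|u_i|,|\Delta v_i|).$$
This proves the second claim. ∎

### B.2 Proof of Theorem 2

The weight (3) is constant between inputs, so it is regular. The set $\mathcal K$ in Step 5 is a shape cone containing $p$. By Proposition 1 and the choice of $t$,
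$$\max_i|\hat f(x_i)-v_i|\le h^s.\tag{11}$$

**The inputs.** Call the dyadic intervals of length $b_0=h_0^s$ *elementary*. Every block is a union of elementary intervals. Let $\mathcal A$ be the event that $cb_0\le\sum_{x_i\in D}a_i\le Cb_0$ for every elementary $D$.

By (A2), $Nb_0\ge2^{-s}N^{1/(2s+1)}$. For suitable constants, (A1) and Chernoff's inequality therefore give $\mathbb P(\mathcal A^c)\le CN\exp(-cN^{1/(2s+1)})$.

The fit always lies between the smallest and largest labels, since truncating it to that range cannot increase the loss. Its risk conditional on the inputs is thus at most $CN$. As $h^{2s}\ge N^{-2}$, the contribution of $\mathcal A^c$ is $O(h^{2s})$. From now on, condition on inputs in $\mathcal A$.

**The pilot.** For every $\phi$ with $\|\phi\|_a=1$, the variable $\langle\epsilon,\phi\rangle_a$ is a centered Gaussian with variance at most $\sigma^2/N$. Step 1 projects onto a space of dimension at most $s/h_0$. By Taylor's theorem, that space approximates $f_*$ uniformly to within $Ch^s$. Hence
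$$\mathbb E\|\bar f-f_*\|_a^2\le Ch^{2s}+\frac{s\sigma^2}{Nh_0}\le Ch^{2s}.$$
Since $f_*\in\mathcal F_s$, Step 2 gives $\|\tilde f-f_*\|_a\le2\|\bar f-f_*\|_a+h^s$.

**The staircase.** The parent of a leaf $I$ contains at least $s$ zeros of $\tilde f'$. By Rolle's theorem, each of $\tilde f',\dots,\tilde f^{(s-1)}$ vanishes somewhere in the parent. Repeated integration gives $|\tilde f'|\le3(2|I|)^{s-1}$ on $I$. This bound also holds if $I=[0,1]$.

Consequently $|p-\tilde f|\le C|I|^s/m_I\le Ch^s$ on each leaf, and
$$\mathbb E\|p-f_*\|_a^2\le Ch^{2s}.\tag{12}$$

**The projected noise.** The cone depends on the labels, so we bound all possible leaves at once. Cut every dyadic interval $I$ with $|I|\ge h_0$ into $m_I=(|I|/h_0)^s$ equal blocks, and define
$$\Xi_I=\max_Q\frac{\big|\sum_{x_i\in Q}a_i\epsilon_i\big|}{\big(\sum_{x_i\in Q}a_i\big)^{1/2}},$$
where $Q$ ranges over the unions of consecutive blocks of $I$. This is the largest modulus of at most $m_I^2$ centered Gaussians, each of variance at most $\sigma^2/N$. So $\mathbb E\Xi_I^2\le C(\sigma^2/N)\log(2m_I)$.

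Let $z$ be the restriction of $\Pi(-\epsilon)$ to one run of a leaf $I$, extended by zero. The cone is a product over runs, so $\|z\|_a^2=-\langle\epsilon,z\rangle_a$.

Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the moduli of the block values of $z$, and let $b$ be the block length. For $\theta>0$, each of the sets $\{z>\theta\}$ and $\{z<-\theta\}$ is a union of consecutive blocks. On $\mathcal A$, each block has total $a$-weight between $cb$ and $Cb$. Integrating over levels and applying Cauchy–Schwarz gives
$$|\langle\epsilon,z\rangle_a|\le C\,\Xi_I\sqrt b\int_0^\infty\!\sqrt{\#\{j:z_{(j)}>\theta\}}\,d\theta\le C\,\Xi_I\sqrt b\sum_j\frac{z_{(j)}}{\sqrt j}\le C\,\Xi_I\sqrt{\log(2m_I)}\,\|z\|_a .$$
Thus $\|z\|_a^2\le C\,\Xi_I^2\log(2m_I)$.

Each leaf has at most $s$ runs. We bound the sum over leaves by the sum over all dyadic intervals of length at least $h_0$. There are $2^{-j}/h_0$ intervals of length $2^jh_0$, and each has $m_I=2^{js}$. Therefore
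$$\mathbb E\|\Pi(-\epsilon)\|_a^2\le\frac{C\sigma^2}{Nh_0}\sum_{j\ge0}2^{-j}(1+js)^2\le Ch^{2s}.\tag{13}$$

Proposition 1 and nonexpansiveness give $\|v-p\|_a\le\|p-f_*\|_a+\|\Pi(-\epsilon)\|_a$. With (12) and (13), this yields $\mathbb E\|v-f_*\|_a^2\le Ch^{2s}$.

**The integrated error.** Each elementary interval $D$ contains an input, and $v$ takes a single value $v_D$ on it. Put $\varepsilon_D=\min_{x_i\in D}|v_D-f_*(x_i)|$. On $\mathcal A$ we have $b_0\sum_D\varepsilon_D^2\le C\|v-f_*\|_a^2$.

For $x\in D$, the value $\hat f(x)$ is a convex combination of fitted values at inputs in $D$ or its neighbors. By (11) and $|f_*'|\le3$,
$$|\hat f(x)-f_*(x)|\le\max_{D'}\varepsilon_{D'}+7h^s,$$
where $D'$ ranges over $D$ and its neighbors. Squaring, integrating and taking expectations gives $\mathcal R(\hat f)\le Ch^{2s}$. ∎

## Appendix C: Proof of Proposition 2

Write $\langle f,g\rangle=N^{-1}\sum_if(x_i)g(x_i)$ over the shared inputs, with norm $\|\cdot\|$. The variable $Z=\langle f_*,\epsilon\rangle$ is a nondegenerate centered Gaussian, so $Z>0$ with probability $1/2$. On this event, choose $\gamma$ with
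$$0<\gamma-1<\min\{Z/\|f_*\|^2,\ N^{-2}\},$$
and set $\nu_1=-1$ and $\nu_2=1/(2\gamma-1)$.

Expanding the squares, the terms in which the noise multiplies $f$ cancel:
$$\mathcal L(f):=\sum_e\big(R^e(f)+2\nu_eg_e(f)\big)+\lambda\int_0^1(f')^2=2\nu_2\|f-\gamma f_*\|^2+\lambda\int_0^1(f')^2+\text{const}.$$
This strictly convex functional has a unique minimizer $f_\lambda$. As $\lambda\downarrow0$, it converges uniformly to $\gamma$ times the linear interpolant of $f_*$. Hence
$$g_2(f_\lambda)\to\gamma(\gamma-1)\|f_*\|^2>0,\qquad g_1(f_\lambda)\to\gamma\big((\gamma-1)\|f_*\|^2-Z\big)<0 .$$
Since $|f_*''|\le3$, we can fix $\lambda$ so small that these signs hold and $\|f_\lambda-f_*\|_\infty\le CN^{-2}$. Then $\eta_e=\nu_e/(4g_e(f_\lambda))$ is positive for both domains.

For every $f$,
$$L(f)=\mathcal L(f)+\sum_e4\eta_e\big(g_e(f)-g_e(f_\lambda)\big)^2-\sum_e\frac{\nu_e^2}{4\eta_e}.$$
The first term is minimized only at $f_\lambda$. The second is nonnegative and vanishes there, and the third is constant. So $f_\lambda$ is the unique global minimizer of $L$. ∎
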